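# Coded Tensor Rematerialization: A Superpolynomial Advantage over Eviction and Its Quasi-Polynomial Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpointing systems save memory by keeping some tensors and evicting the rest. A runtime for a dynamic model must make this choice before it learns which tensors will be read. We show that storing XORs of tensors can be superpolynomially better than every such choice. On the width-$N$ butterfly network with arbitrary opaque operators, a runtime with $o(N)$ memory can rematerialize any tensor in $N^{o(1)}$ operations. Every eviction policy with memory $N/2$ needs at least $N/2$ operations on average for a random output. More generally, on any layered network of width $N$ whose operators have at most $A$ inputs and $A$ outputs, an average of $o(N)$ stored tensors per layer suffices to rematerialize any tensor with $A\cdot N^{o(1)}$ work.

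We also prove a converse for single-output operators of bounded in-degree and tensors of sufficiently large logarithmic bit length. Suppose a black-box runtime serves every request with $q$ operator calls from $M$ tensors' worth of state. Then, for any fixed $\gamma>0$, there are $(1+\gamma)M$ ordinary checkpoints from which every request takes $q^{O(\log q)}$ calls, with scratch space uncharged. The butterfly shows that this cannot be lowered to $q^{O((\log q)^c)}$ for any $c<1/2$. Our results are asymptotic, assume tensors of equal size, and do not charge for external inputs or wiring.

## 1 Introduction

A deep learning model whose activations exceed device memory can still be executed if some activations are discarded and later recomputed. Static checkpointing methods schedule this recomputation in advance (Griewank & Walther, 2000; Chen et al., 2016; Jain et al., 2020). Dynamic Tensor Rematerialization (DTR), due to Kirisame et al. (2021), makes the decisions at run time and so accommodates data-dependent models. Its authors prove constant-factor overhead on an $N$-layer chain with $\Omega(\sqrt N)$ memory. They also construct networks on which any given deterministic heuristic falls far behind a static plan.

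All of these methods use the same representation of memory: a tensor is either kept whole or dropped. When the future is known and the operators are random functions, this loses essentially nothing (Dwork et al., 2005; Alwen & Serbinenko, 2015). An online runtime is in a different position, because one memory state must serve all the requests that might come next. How much of its overhead comes from not knowing the future, and how much from relying on eviction?

We show that on a standard network almost all of it comes from eviction. We also bound what any other representation of memory can gain. Sec. 2 describes the model and the coded runtime, and Sec. 3 presents the following results:

- On the butterfly of width $N$, a state of $o(N)$ XORs of tensors allows any tensor to be recovered with $N^{o(1)}$ work, XORs included. Every evicting runtime with $N/2$ resident tensors needs $N/2$ operator calls on average (Theorem 3.1). The earlier separation of this kind by Marszalik (2026) is polynomial, with exponent $0.029$. To our knowledge, ours is the first superpolynomial one.
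- The construction extends to every layered network, with arbitrary wiring and depth. For depth $L$, width $N$ and operators of size at most $A$, a state of $o(LN)$ tensors gives $A\cdot N^{o(1)}$ work per request (Theorem 3.2).
- For random single-output operators of bounded in-degree and long enough tensors, any memory state that supports requests of $q$ calls can be replaced by a slightly larger set of ordinary checkpoints that supports them in $q^{O(\log q)}$ calls (Theorem 3.3). This bound does not depend on the size of the network.

The worst-case cost of restricting a runtime to eviction is therefore quasi-polynomial. We do not determine the exponent of $\log q$, which lies between $1/2$ and $1$. The speedups concern data-dependent reads, and we claim none for a backward pass whose order is known in advance.

## 2 Coded Tensor Rematerialization

**Assumptions.** A tensor is a string in $\Sigma=\{0,1\}^b$, and memory is measured in tensors. A network is a directed acyclic graph of pure, opaque operators. Following the analysis of Kirisame et al. (2021), we do not charge for external inputs and treat the first operators as nullary.

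After the forward pass, *requests* for tensors arrive one at a time. Between requests the runtime holds a *state*, and during a request it may use additional *scratch* memory. Our upper bounds account for scratch, while our lower bounds grant it for free. Every runtime knows the wiring. Value-independent metadata, such as the list of XORs to perform, is not charged.

The *size* of an operator is the larger of its number of inputs and its number of outputs. The *work* of a call is the size of the operator. Copying a tensor or XORing two tensors takes one unit of work. XOR acts on bit patterns, so recovery is exact for any numerical format.

**Runtimes.** We distinguish three kinds of runtime.

- An *evicting* runtime keeps a set $S$ of resident tensors. It obtains any other tensor by calling that tensor's operator on its inputs. This covers DTR with any heuristic, deterministic or randomized.
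- A *coded* runtime may also store and combine XORs of tensors. We call its state a *sketch*.
- A *black-box* runtime keeps any string $\sigma\in\Sigma^M$, which may depend arbitrarily on the operators. A *decoder* receives $\sigma$ and a request, and may compute without limit and call operators adaptively on any arguments. Only its calls are counted.

Let $R_S(t)$ be the set of tensors that have a directed path to $t$, possibly of length zero, containing no tensor of $S$. An evicting runtime with resident set $S$ must recompute all of $R_S(t)$ to serve $t$. For single-output operators, exactly $|R_S(t)|$ calls are necessary and sufficient.

**An example.** Suppose four operators produce the rows of a $4\times4$ array $X$ of tensors, and the next operator will read one column. Store the single tensor
$$X_{0,3}\oplus X_{1,2}\oplus X_{2,1}\oplus X_{3,0}.$$
To obtain column $c$, replay every row except row $3-c$. These rows contain three entries of the column and three terms of the stored sum, so the missing entry follows by cancellation. One coded tensor thus saves a call for every column. An evicting runtime needs four resident tensors to do the same.

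**The general construction.** The example uses outputs that the replayed operators produce anyway. This effect grows with the array. Index the rows and columns of a $2^k\times2^k$ array by $\{0,1\}^k$. A sketch occupying a $2e^{-r^2/(2k)}$ fraction of the array lets us recover column $c$ from the rows within Hamming distance $r$ of $c$. For $\sqrt k\ll r\ll k$, the sketch is a vanishing fraction of the array and only $2^{o(k)}$ rows are needed.

We compile a network into local computations separated by transpositions, and store one sketch per transposition. A request is served by replaying the computation inside a small Hamming ball.

## 3 Formal Bounds

Logarithms are base 2. For $N\ge2$, call $\delta$ *admissible* if
$$\frac{\log(2\log N)}{\log N}\le\delta\le\frac18,$$
and write $\varepsilon(\delta)=\delta^{1/3}\log(1/\delta)$. The letter $C$ denotes an absolute constant. Our coded runtimes are deterministic and correct for all operators and all $b$.

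**Butterfly Overhead.** The butterfly of width $N=2^m$ has tensors $t_{i,u}$ for $0\le i\le m$ and $u\in\{0,1\}^m$, given by
$$t_{0,u}=f_{0,u}(),\qquad t_{i,u}=f_{i,u}(t_{i-1,u},\,t_{i-1,u\oplus e_i}).$$
Here $e_i$ is the $i$th unit vector. The operators are arbitrary and need not be related to one another. The *outputs* are the tensors $t_{m,u}$.

**Theorem 3.1.** *On the butterfly of width $N$:*

*(a) For every admissible $\delta$, a coded runtime with a state of at most $N^{1-\delta}$ tensors serves every request with work and scratch at most $N^{C\varepsilon(\delta)}$. It builds its state with work at most $N^{1+C\varepsilon(\delta)}$ and the same bound on scratch.*

*(b) Every evicting runtime with at most $B$ resident tensors makes at least $N-B$ calls in expectation to serve a uniformly random output.*

*Proof Sketch.* Put $\theta=\delta^{1/3}$ and divide the layers into $O(1/\theta)$ groups of about $\theta m$ layers. After a transposition, each group acts independently on cells of about $N^\theta$ tensors. Radius $O(\theta^2m)$ makes each sketch small enough. The radii add up to $O(\theta m)$, and a ball of that radius contains $N^{O(\varepsilon(\delta))}$ cells. For (b), a resident tensor lies on only a $1/N$ fraction of the source-to-output paths. Appendix A gives the complete argument.

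At the smallest admissible $\delta$, the state has at most $N/(2\log N)$ tensors and a request takes work
$$2^{O\left((\log N)^{2/3}(\log\log N)^{4/3}\right)}=N^{o(1)}.\tag{1}$$
Consider a model that evaluates the butterfly and then reads $T\ge N$ independent random outputs. The coded runtime executes it in $o(N)$ total memory and $T\cdot N^{o(1)}$ work, within a factor $N^{o(1)}$ of a runtime with unlimited memory. Every evicting runtime with memory $N/2$ needs $\Omega(TN)$ expected work. Both runtimes are online and serve the reads in the same order.

**Layered Network Overhead.** A network is *layered*, with depth $L$ and width $N$, if its operators form $L$ layers of total size at most $N$ each, and every operator reads only outputs of the preceding layer. The first layer is nullary. The wiring between layers and the fan-out of a tensor are otherwise arbitrary.

**Theorem 3.2.** *Consider layered networks of depth $L$ and width $N$ whose operators have size at most $A\le N$.*

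*(a) For every such network and every admissible $\delta$, a coded runtime with a state of at most $LN^{1-\delta}$ tensors serves every request with work and scratch at most $A\cdot N^{CL\varepsilon(\delta)}$. It builds its state with work at most $N^{1+CL\varepsilon(\delta)}$ and the same bound on scratch.*

*(b) For sufficiently large $N$ and every such network, a coded runtime with a state of at most $2LN/(\log N)^{1/4}$ tensors serves every request with work and scratch $A\cdot N^{o(1)}$. It builds its state with work $L\cdot N^{1+o(1)}$ and the same bound on scratch. The $o(1)$ terms depend only on $N$.*

*(c) For all integers $A\ge2$, $d\ge1$ and $L\ge2d$, there are such a network with $N=A^d$ and a distribution of requests on which every evicting runtime with at most $B$ resident tensors has expected work at least $N-2(d+1)B/L$.*

*Proof Sketch.* Beneš routing expresses the wiring between two layers with $O(1/\theta)$ transpositions, so the butterfly analysis applies with $L$ times the radius. For (b), we also store one layer in every $(\log N)^{1/4}$, which keeps the radius at $o(\log N)$. Part (c) counts paths in a network that mixes a $d$-dimensional array along one axis at a time. Appendix B gives the complete argument.

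For fixed $d$ and a state of $o(LN)$ tensors, eviction on the networks in (c) costs $(1-o(1))N$ per request, whereas coding achieves $N^{1/d+o(1)}$.

**Limits of Coding.** Could a more elaborate encoding gain an exponential factor? The next theorem rules this out for every black-box runtime. We say that a state *serves* a tensor if the decoder returns the correct value for it.

**Theorem 3.3.** *Fix a graph of $n$ single-output operators with in-degree at most $\kappa$, an integer $M\ge1$, and a deterministic decoder that makes at most $q$ calls. Let $\gamma>0$, $\bar\gamma=\min\{\gamma,1\}$ and $h=(\kappa+1)q+1$. Let $\ell$ be the least nonnegative integer with $(1+\gamma/4)^\ell\ge4h/\gamma$. Assume*
$$b\ge(8/\bar\gamma)\log\big(n^2(q+1)\big).\tag{2}$$
*Draw the operators as independent uniformly random functions. With probability at least $1-2^{-\bar\gamma bM/8}$, for every state $\sigma\in\Sigma^M$ there is a set $S$ of at most $(1+\gamma)M$ tensors such that*
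$$|R_S(t)|\le h^{\ell+2}\quad\text{for every tensor }t\text{ that }\sigma\text{ serves.}$$

*Proof Sketch.* A run of the decoder computes some tensors and uses others without computing them. Call the latter *borrowed*. A compression argument shows that, in any ordering of the runs, little more than $M$ tensors can be borrowed at their first appearance.

We select a small family of runs that covers all borrowed tensors, and give each run a geometrically distributed level. A tensor becomes a checkpoint if a run of highest level among those containing it borrows it. Any other borrowed tensor can be obtained by passing to a run of higher level, so the recursion has depth $O(\ell+1)$. Appendix C gives the complete argument.

The conclusion holds for all states simultaneously, and $S$ does not depend on the request. It therefore also covers runtimes that update their state or serve only some requests. It applies to a randomized decoder for each fixing of its coins. The theorem asserts that $S$ exists and does not bound the cost of finding it.

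**Corollary 3.4.**

*(a) Fix $\gamma>0$ and $\kappa$. In the setting of Theorem 3.3, including (2), suppose a black-box runtime with a state of $M$ tensors serves every request with at most $q\ge2$ calls, for every choice of operators. Then one set of at most $(1+\gamma)M$ checkpoints serves every request with $q^{O(\log q)}$ calls, for every choice of operators.*

*(b) For every fixed $\gamma>0$ and $c<1/2$, the bound in (a) cannot be replaced by $q^{O((\log q)^c)}$, even for $\kappa=2$.*

*(c) On the butterfly of width $N$, let $b\ge48\log N$, $N^\delta\ge256$ and $1\le M\le N^{1-\delta}$. If a black-box runtime with a state of $M$ tensors serves every output with at most $q$ calls for every choice of operators, then $3q+1\ge N^{\sqrt\delta/5}$.*

For small fixed $\delta$ and a state of $N^{1-\delta}$ tensors, the optimal exponent of the request cost on the butterfly thus lies between $\sqrt\delta/5$ and $O(\delta^{1/3}\log(1/\delta))$. For eviction it is $1$.

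## 4 Related Work

**Checkpointing in Deep Learning.** Griewank & Walther (2000) and Chen et al. (2016) give schedules for chains. Kumar et al. (2019) use tree decompositions, and Jain et al. (2020) use integer programming. Kirisame et al. (2021) introduce the online runtime over opaque operators that motivates our model, and Pagadala (2026) studies its failures at particular budgets. The lower bound of Kirisame et al. compares a deterministic heuristic with a planner that may reorder the computation. Theorem 3.1 compares all eviction policies with another online runtime.

**Pebbling and Random Oracles.** In cryptography, eviction is known as pebbling. For static graphs, Dwork et al. (2005) and Alwen & Serbinenko (2015) extract pebblings from random-oracle algorithms, and Lemma C.1 adapts their method. Unknown future requests arise in proofs of space (Dziembowski et al., 2015) and in data-dependent memory-hard functions. Pietrzak (2019) gives an extraction for proofs of space that controls the number of parallel rounds. Bounding the depth of a recomputation by $q$ gives only an exponential bound on its size, which Theorem 3.3 improves to a quasi-polynomial one.

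Alwen et al. (2016) model stored XORs by entangled pebbling, and Alwen et al. (2017) give an example in which XORs help. De Rezende, Engström & Reyzin (2026) separate pebbling from the random oracle model for families of proofs of space and memory-hard functions. Their results include a factor $\Omega(\log n/\log\log n)$ in cumulative memory. Marszalik (2026) obtains a polynomial separation from a graph construction of Alon, Moitra and Sudakov. The observation that XORs can beat pebbles belongs to these works. Our measure is the cost of a request at a given memory, and we make no claim about cumulative memory.

**Coding and Low-Rank Decompositions.** Using one XOR for many possible demands is the idea behind coded caching (Maddah-Ali & Niesen, 2014). Lemma A.2 is not new: it is an instance of the degree-splitting argument of Croot, Lev & Pach (2017), as applied to matrix rigidity by Dvir & Edelman (2019). A related argument appears in Babai et al. (2003). Mittal & Raz (2021) propose transposition as a test case for block rigidity, a notion close to our row-and-column example. The ordering inequality in Lemma C.1 is analogous to the acyclic-subgraph bound for index coding (Bar-Yossef et al., 2006). The random levels in Lemma C.2 resemble the sampling hierarchy of Thorup & Zwick (2005).

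## 5 Conclusion

For data-dependent reads, the representation of memory can matter more than the eviction heuristic. On the butterfly, XOR sketches reduce the cost of a request from $\Omega(N)$ to $N^{o(1)}$, and the same method applies to all layered networks. Under the assumptions of Theorem 3.3, no black-box representation has more than a quasi-polynomial advantage.

Two questions remain. The first is to close the gap between $q^{(\log q)^{1/2-o(1)}}$ and $q^{O(\log q)}$. The second is whether small codes, like the example in Sec. 2, help at practical sizes. The constants in our general construction are large, and we have not implemented it.

## A Proof of Theorem 3.1

We first define a class of programs that can be replayed cheaply. We then derive the theorem from a replay lemma, whose proof closes the section.

### A.1 Program Definition

Fix integers $1\le k\le a\le m$. Split the coordinates $1,\dots,m$ into consecutive *blocks* $I_1,\dots,I_D$, where $D=\lceil m/k\rceil$. Every block has $k$ coordinates, except that the last may have fewer.

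An *array* assigns a tensor to each position in $\{0,1\}^m$. A *cell* is a set of $2^a$ positions that agree on coordinates $a+1,\dots,m$. The distance between two cells is the Hamming distance on those coordinates.

A *swap program* starts from the all-zero array and applies stages of two kinds.

- A *local stage* replaces the contents of each cell by a function of that cell's contents. The function may depend on the cell and may call operators. It takes $O(k2^a)$ work per cell.
- A *swap stage* for block $j\ge2$ rearranges the array by exchanging the coordinates in $I_j$ with the first $|I_j|$ coordinates, in order.

A *fiber along $I_j$* is a maximal set of positions that agree outside $I_j$. An *axis step along $I_j$* acts separately on each such fiber, with $O(k)$ work per position. It takes at most three stages: swap block $j$, apply a local stage, and swap back. This works because each fiber lies inside a cell after the first swap. For $j=1$, no swaps are needed.

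**Lemma A.1 (Replay).** *Let $m\ge2$ and $0<\theta\le1/2$ satisfy $\theta^3m\ge\log m$, and let $k=\lceil\theta m\rceil$. Let $L\ge1$. Every swap program with at most $16LD$ stages has a sketch of at most $L\,2^{m-\theta^3m-2}$ tensors with the following properties, for some $Z=2^{O(L\theta m\log(1/\theta))}$.*

1. *Any one stage can be re-executed on any one cell with work and scratch at most $2^aZ$.*
2. *The sketch can be built with work at most $2^mZ$ and scratch at most $2^aZ$.*

### A.2 Proof of Theorem 3.1

**Part (a).** Put $\theta=\delta^{1/3}$ and $a=k=\lceil\theta m\rceil$. Admissibility gives $\theta\le1/2$ and $\theta^3m\ge\log m$.

One local stage calls the nullary operators and places $t_{0,u}$ at position $u$. Layer $i$ of the butterfly combines positions that differ only in coordinate $i$. The layers $i\in I_j$ therefore form a single axis step along $I_j$. The whole butterfly is a swap program with at most $3D+1$ stages, and each of its tensors is produced by some local stage on some cell.

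Apply Lemma A.1 with $L=1$. The sketch has at most $N^{1-\delta}$ tensors, and both $2^a$ and $Z$ are $N^{O(\varepsilon(\delta))}$.

**Part (b).** Condition on the resident set $S$, which is independent of the request. Choose $u,v\in\{0,1\}^m$ independently and uniformly. The path from $t_{0,u}$ to $t_{m,v}$ visits layer $i$ at position
$$(v_1,\dots,v_i,u_{i+1},\dots,u_m),$$
which is uniform. Each tensor of $S$ thus lies on the path with probability $1/N$, and the path avoids $S$ with probability at least $1-B/N$. Averaged over $v$, the set $R_S(t_{m,v})$ contains at least $N-B$ sources. Each source requires its own call. ∎

### A.3 Proofs of Intermediate Results

**Lemma A.2 (Shifts).** *Let $k\ge1$ and $r\ge0$ be integers and let $s\in\{0,1\}^k$. Define the linear map $T_s$ on functions $\phi:\{0,1\}^k\to\mathbb F_2$ by $(T_s\phi)(z)=\phi(z\oplus s)$. Then $T_s=E+V$ for linear maps $E$ and $V$ such that $(E\phi)(z)$ depends only on values of $\phi$ within Hamming distance $r$ of $z$, and*
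$$\operatorname{rank}V\le2^{k+1}e^{-r^2/(2k)}.$$

*Proof.* Identify functions with multilinear polynomials over $\mathbb F_2$. The map $\partial_i=T_{e_i}+\mathrm{Id}$ deletes $z_i$ from each monomial that contains it and annihilates the other monomials. Write $\partial_I=\prod_{i\in I}\partial_i$. Then
$$T_s=\prod_{i:\,s_i=1}(\mathrm{Id}+\partial_i)=\sum_{I\subseteq\{i:\,s_i=1\}}\partial_I.$$
Let $E$ collect the terms with $|I|\le r$, and let $V$ collect the rest. The map $E$ has the required locality, and $V$ lowers degree by more than $r$.

By Hoeffding's inequality, at most $2^ke^{-r^2/(2k)}$ monomials have degree greater than $(k+r)/2$. The map $V$ sends all other monomials into the space of polynomials of degree less than $(k-r)/2$. That space also has dimension at most $2^ke^{-r^2/(2k)}$. Adding the two bounds proves the claim. ∎

**Lemma A.3 (Swaps).** *Let a swap stage map the array $X$ to the array $Y$, and let $\eta=2e^{-r^2/(2k)}$. There is a sketch of at most $\eta2^m$ fixed XORs of entries of $X$ with the following properties.*

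1. *Each $Y(u)$ is the XOR of at most $2^k$ sketch entries and at most $2^k$ entries of $X$. The latter lie in cells within distance $r$ of the cell of $u$.*
2. *Each entry of $X$ occurs in at most $2^k$ sketch entries.*

*Proof.* Let $I_j$ be the swapped block and let $k'=|I_j|\le k$. Write a position as $(y,z,w)$, where $y$ holds the first $k'$ coordinates, $z$ holds those in $I_j$, and $w$ holds the rest. Then $Y(y,z,w)=X(z,y,w)$.

For each $w$ and each $s\in\{0,1\}^{k'}$, define
$$\phi_{s,w}(z)=X(z\oplus s,z,w).$$
Every position of $X$ is used by exactly one of these functions. Moreover,
$$Y(z\oplus s,z,w)=X(z,z\oplus s,w)=\phi_{s,w}(z\oplus s).$$

Apply Lemma A.2 in dimension $k'$ to get $T_s=E+V$. Factor $V=V_1V_2$, where $V_2$ has $\operatorname{rank}V$ rows. These binary matrices act on vectors of tensors through bitwise XOR. Store $V_2\phi_{s,w}$ for every $s$ and $w$. Since $k'\le k$, we have $\operatorname{rank}V\le\eta2^{k'}$, so at most $\eta2^m$ tensors are stored.

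We can now decode by
$$Y(z\oplus s,z,w)=(E\phi_{s,w})(z)+\big(V_1(V_2\phi_{s,w})\big)(z).$$
The first term uses entries $X(z'\oplus s,z',w)$ with $z'$ within distance $r$ of $z$. The first $k'$ coordinates do not affect the cell, so these entries lie in cells within distance $r$. The second term uses only stored tensors. All the matrices have at most $2^k$ rows and columns, which gives the remaining bounds. ∎

**Proof of Lemma A.1.** Put $\lambda=\theta^3m\ge\log m\ge1$. Then $\theta^2m\ge2$ and $\theta m\ge4$. It follows that $k\le2\theta m$ and $D\le2/\theta\le m$. Choose
$$r=\lceil8\theta^2m\rceil\le9\theta^2m,$$
so that $r^2/(2k)\ge16\lambda$. Let $J\le16LD$ be the number of stages, and store the sketch of Lemma A.3 for each swap stage. The total size is at most
$$16Lm\cdot2e^{-16\lambda}\cdot2^m\le L\,2^{m+5-15\lambda}\le L\,2^{m-\lambda-2}.$$

To re-execute stage $j$ on a cell $c$, proceed through $i=1,\dots,j$ and execute stage $i$ on all cells within distance $(j-i)r$ of $c$. A local stage needs only the previous contents of the same cell. A swap stage needs its sketch and the previous contents of cells at most $r$ farther away. In both cases the inputs are available from step $i-1$, or are zero if $i=1$.

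Since $Jr\le288L\theta m$, the number of cells used in any stage is at most
$$W=\sum_{i\le Jr}\binom mi\le\theta^{-Jr}(1+\theta)^m=2^{O(L\theta m\log(1/\theta))}.$$
A stage costs $O(2^{a+k})$ per cell. Work and scratch are therefore $O(JW2^{a+k})$.

We build the sketches in program order. For the swap at stage $i$, initialize its sketch to zero. Recompute the contents of the cells after stage $i-1$, one cell at a time, using only earlier sketches. XOR each entry into the at most $2^k$ sketch entries that contain it, and then discard the cell. The total work is $O(J^2W2^{m+k})$, with the same scratch as before.

Finally, $J\le16Lm$ and $2^k$ are both $2^{O(L\theta m)}$. We may thus take $Z=O(J^2W2^k)$. ∎

## B Proof of Theorem 3.2

### B.1 Packing and Routing

We use two classical facts and include their proofs.

**Lemma B.1 (Packing).** *If positive integers $n_i$ sum to at most $2^{m-1}$, then $\{0,1\}^m$ contains disjoint subcubes $H_i$ such that the free coordinates of $H_i$ are the first $\lceil\log n_i\rceil$.*

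*Proof.* Round each $n_i$ up to a power of two. The rounded values sum to at most $2^m$. Read positions as integers, with the first coordinate least significant, and allocate consecutive intervals in decreasing order of length. Each interval starts at a multiple of its length, so it is a subcube of the required form. ∎

**Lemma B.2 (Routing; see Beneš, 1965).** *Every permutation of the positions is a composition of $2D-1$ axis steps, along $I_1,\dots,I_D,\dots,I_1$.*

*Proof.* We use induction on $D$, the case $D=1$ being immediate. Write the set of positions as $P\times P'$ with $P=\{0,1\}^{I_1}$. Form a bipartite multigraph on two copies of $P'$. For each item, add an edge from the $P'$-component of its source to that of its destination.

This graph is $|P|$-regular, so König's theorem gives a proper edge coloring with colors in $P$. One axis step along $I_1$ sets each item's first component to its color. For each color, the items then need a permutation of $P'$. By induction, these permutations take $2D-3$ axis steps, performed for all colors simultaneously. A last step along $I_1$ corrects the first components. ∎

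### B.2 Proof of Theorem 3.2

**Part (a).** Put
$$m=\lceil\log N\rceil+1,\qquad\theta=\delta^{1/3},\qquad k=\lceil\theta m\rceil,\qquad a=\max\{k,\lceil\log A\rceil\}.$$
Then $a\le m$ and $2N\le2^m<4N$. Admissibility forces $N\ge4$, so $m\le2\log N$ and $\theta^3m\ge\log m$.

For each layer, apply Lemma B.1 to the operator sizes. Every operator receives a subcube inside one cell, from which it reads its inputs and to which it writes its outputs. Executing the layer is then one local stage. Unused positions may hold arbitrary values.

It remains to deliver the inputs of the next layer. Suppose output $i$ is used $n_i\ge1$ times there, and ignore unused outputs. Since $\sum_i n_i\le N$, Lemma B.1 gives disjoint subcubes $H_i$ with $|H_i|\ge n_i$. We proceed in three phases.

1. Permute the array so that output $i$ occupies the corner of $H_i$ whose free coordinates are zero.
2. For $j=1,\dots,D$, let every position of each $H_i$ copy the value at the position obtained by zeroing its free coordinates in $I_j$. These $D$ axis steps fill $H_i$ with output $i$.
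3. Permute the array so that the copies reach the input positions of the next layer.

By Lemma B.2, the phases take $5D-2$ axis steps. The whole network is therefore a swap program with at most $16LD$ stages.

Lemma A.1 gives a sketch of at most $L\,2^{m-\delta m-2}\le LN^{1-\delta}$ tensors. The other bounds follow from $2^a\le2A\cdot2^k$ and $2^kZ=N^{O(L\varepsilon(\delta))}$.

**Part (b).** Take the smallest admissible $\delta$ and put $L_0=\lceil(\log N)^{1/4}\rceil$. Divide the layers into consecutive groups of $L_0$, with a possibly shorter final group. Store the outputs of the last layer of every full group. This takes at most $LN/L_0$ tensors.

Precede each group after the first by a layer of nullary operators that read the stored outputs of the previous group. A group of $j$ layers is then a layered network of depth at most $j+1\le2j$. By (a), all the sketches together take at most $2L\cdot N/(2\log N)$ tensors. The claimed bound on the state follows.

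A request involves only one group, and
$$(L_0+1)\,\varepsilon(\delta)=O\big((\log N)^{-1/12}(\log\log N)^{4/3}\big)=o(1).$$
To build the state, handle the groups in order. For each group, build its sketch and then, if the group is full, recompute its last layer one cell at a time. This takes $N^{1+o(1)}$ work per group.

**Part (c).** Index the tensors of each layer by $\{1,\dots,A\}^d$. In layer $i$, place one operator on each line parallel to axis $i\bmod d$. It writes the $A$ tensors on that line and, if $i>1$, reads the corresponding $A$ tensors of layer $i-1$.

Choose $i$ uniformly from $\{d+1,\dots,L\}$, and request a uniform tensor $t$ of layer $i$. Let $u$ be an independent uniform tensor of layer $i-d$. The intervening operators use each axis once, so there is a unique path from $u$ to $t$. Given $i$, each of its $d+1$ tensors is uniform in its layer.

Any fixed layer is visited for at most $d+1$ values of $i$. The path therefore meets the resident set $S$ with probability at most
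$$\frac{(d+1)B}{(L-d)N}\le\frac{2(d+1)B}{LN}.$$
Hence $\mathbb E|R_S(t)|\ge N-2(d+1)B/L$. Work is at least the number of tensors recomputed. ∎

## C Proof of Theorem 3.3

### C.1 Runs and Borrowed Tensors

Identify each tensor $v$ with its operator. Write $x_v$ for its true value and $\operatorname{par}(v)$ for its parents. A call to $v$ is *genuine* if its arguments are the true values of $\operatorname{par}(v)$.

Fix the operators and a state $\sigma$. For each served tensor $t$, consider the decoder's run on $t$. Let $Q_t$ be the set of operators that receive a genuine call in that run, and put
$$F_t=Q_t\cup\operatorname{par}(Q_t)\cup\{t\},\qquad P_t=F_t\setminus Q_t.$$
We call $F_t$ the *footprint* of the run and $P_t$ its set of *borrowed* tensors. Note that $|F_t|\le h$.

We say that $\sigma$ is *$\mu$-bounded* if every sequence $t_1,t_2,\dots$ of served tensors satisfies
$$\sum_i\Big|P_{t_i}\setminus\bigcup_{j<i}F_{t_j}\Big|\le\mu.\tag{3}$$

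**Lemma C.1 (Compression).** *Let $p>M$ be an integer. For random operators, the probability that some state is not $(p-1)$-bounded is at most*
$$2^{-b(p-M)}\big(n^2(q+1)\big)^p.$$

**Lemma C.2 (Checkpoint Selection).** *Let $\sigma$ be $\mu$-bounded. Let $g>1$, and let $\ell\ge0$ be an integer with $g^\ell\ge h/(g-1)$. There is a set $S$ with $|S|\le(2g-1)\mu$ such that $|R_S(t)|\le h^{\ell+2}$ for every served $t$.*

### C.2 Proofs of Theorem 3.3 and Corollary 3.4

**Proof of Theorem 3.3.** Put $\beta=\bar\gamma/3$ and $p=\lfloor(1+\beta)M\rfloor+1$. Then
$$p-M>\frac{\beta p}{1+\beta}\ge\frac{\bar\gamma p}{4}.$$
By (2), the failure probability in Lemma C.1 is at most $2^{-\bar\gamma bp/8}\le2^{-\bar\gamma bM/8}$.

Outside this event, apply Lemma C.2 to each state with $\mu=p-1$ and $g=1+\gamma/4$. Since $\beta\le\gamma/3$ and $\beta\le1/3$, the resulting set has size at most
$$(1+\gamma/2)(1+\beta)M\le(1+\gamma)M.\qquad∎$$

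**Proof of Corollary 3.4.** (a) The failure probability in Theorem 3.3 is less than one. Fix operators for which its conclusion holds, and take the runtime's state for those operators. This state serves every tensor, so the resulting set $S$ satisfies
$$|R_S(t)|\le h^{\ell+2}=q^{O(\log q)}$$
for all $t$. The set $R_S(t)$ depends only on $S$ and the graph, so the same $S$ works for all operators.

(b) Use Theorem 3.1(a) with the smallest admissible $\delta$, and take $b$ large enough for (2). Let $q$ be the bound in (1), so that $\log N=(\log q)^{3/2-o(1)}$. For large $N$, we have $(1+\gamma)M\le N/2$. By Theorem 3.1(b), any set of that many checkpoints leaves an output that needs at least $N/2=q^{(\log q)^{1/2-o(1)}}$ calls.

(c) We may assume $q\le N$. Write $N=2^m$ and $G=N^\delta$. The hypotheses give $\delta\le1$ and $m\ge8$. Set $\gamma=G/4$, so that $\bar\gamma=1$. Since $n=(m+1)N\le N^2$, we have $n^2(q+1)\le N^6$, and (2) holds.

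As in (a), we obtain a set $S$ of size at most $(1+\gamma)M\le N/2$. Theorem 3.1(b) then gives $h^{\ell+2}\ge N/2$, where $h=3q+1$. Put $y=(\log h)/m$. Because $1+\gamma/4\ge\sqrt G$ and $4h/\gamma\le h$, we have $\ell\le2y/\delta+1$. Therefore
$$\frac{2y^2}{\delta}+3y\ge\frac{m-1}{m}\ge\frac78.$$
If $y<\sqrt\delta/5$, the left side is less than $2/25+3/5<7/8$, a contradiction. ∎

### C.3 Proofs of Intermediate Results

**Proof of Lemma C.1.** We sample the operators in two steps. First draw independent uniform tables $\bar f_v$ and a uniform vector $x\in\Sigma^n$. Then obtain $f_v$ from $\bar f_v$ by overwriting the entry at the arguments $(x_u)_{u\in\operatorname{par}(v)}$ with $x_v$. By induction in topological order, the $f_v$ are independent uniform functions and $x$ is the vector of true values.

Fix the tables $\bar f_v$. Call $x$ *bad* if some state is not $(p-1)$-bounded. We give a short description of every bad $x$.

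*The description.* Take a state $\sigma$ and a sequence $t_1,t_2,\dots$ for which the sum in (3) is at least $p$. The sets in that sum are disjoint. Mark $p$ of their elements, and say that an element of the $i$th set is *marked at $i$*.

For each $u$ marked at $i$, record a triple $(u,t_i,j)$. Here $j$ is the index, within the run on $t_i$, of the first genuine call to an operator that has $u$ as a parent. If there is no such call, then $u=t_i$ and we set $j=q+1$. The description consists of $\sigma$, the $p$ triples in order of $i$, and the values of the $n-p$ unmarked tensors.

*Recovering $x$.* Simulate the runs whose targets occur in the triples, in the listed order. Suppose inductively that all tensors marked before $i$ are known when the run on $t_i$ starts. Tensors marked after $i$ do not belong to $F_{t_i}$.

When the run makes its $j$th call, say to $v$, first process every triple $(u,t_i,j)$ by reading $x_u$ from the arguments of the call. We claim that, if the call is genuine, the values of $v$ and of all its parents are now known.

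- Each parent belongs to $F_{t_i}$. It is therefore unmarked, marked before $i$, or marked at $i$ with a recorded index at most $j$.
- The tensor $v$ belongs to $Q_{t_i}$. It is therefore unmarked or marked before $i$.

Thus the call is genuine exactly when all parent values are known and equal its arguments. In that case we answer with the known value $x_v$. Otherwise we answer from $\bar f_v$. The simulation is faithful, and its output is $x_{t_i}$. All tensors marked at $i$ are then known, which completes the induction.

The description determines $x$, so the number of bad vectors is at most
$$2^{bM}\big(n^2(q+1)\big)^p\,2^{b(n-p)}.$$
Dividing by $2^{bn}$ proves the lemma. ∎

**Proof of Lemma C.2.**

*Step 1: A small family of runs.* Start with $\mathcal C=\emptyset$. While some served $t$ has $P_t\not\subseteq\bigcup_{c\in\mathcal C}F_c$, add $t$ to $\mathcal C$. Each addition contributes at least one to the sum in (3). At termination $|\mathcal C|\le\mu$, and the set $U=\bigcup_{c\in\mathcal C}F_c$ contains $P_t$ for every served $t$.

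*Step 2: An average over orderings.* For $v\in U$, define
$$w(v)=|\{c\in\mathcal C:v\in F_c\}|,\qquad\pi(v)=|\{c\in\mathcal C:v\in P_c\}|.$$
Order $\mathcal C$ uniformly at random. The tensor $v$ is counted in (3) exactly when the first run whose footprint contains it borrows it. This has probability $\pi(v)/w(v)$, so
$$\sum_{v\in U}\frac{\pi(v)}{w(v)}\le\mu.\tag{4}$$

*Step 3: Choosing the checkpoints.* For each $c\in\mathcal C$, draw $\xi_c$ independently and uniformly from $(0,1]$, and set
$$\operatorname{level}(c)=\min\{\ell,\lfloor\log_g(1/\xi_c)\rfloor\}.$$
Say that $c$ *selects* $v\in P_c$ if no run in $\mathcal C$ of strictly higher level has $v$ in its footprint. Let $S$ be the set of selected tensors.

Fix $c$ and $v\in P_c$. If $\xi_c>g^{-\ell}$, then $\operatorname{level}(c)<\ell$, and every $c'$ with $\xi_{c'}\le\xi_c/g$ has higher level. Hence
$$\Pr[c\text{ selects }v]\le g^{-\ell}+\int_0^1(1-y/g)^{w(v)-1}\,dy\le g^{-\ell}+\frac g{w(v)}.$$
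There are at most $\mu h$ such pairs $(c,v)$. Summing over them and using (4) gives
$$\mathbb E|S|\le\mu h\,g^{-\ell}+g\mu\le(2g-1)\mu.$$
Fix levels for which $|S|\le(2g-1)\mu$.

*Step 4: Bounding recomputation.* Write $R_S(F)=\bigcup_{v\in F}R_S(v)$. For every served $t$,
$$R_S(F_t)\subseteq Q_t\cup\bigcup_{u\in P_t\setminus S}R_S(u).\tag{5}$$
To see this, follow an $S$-avoiding path backward from its endpoint in $F_t$. All parents of a tensor in $Q_t$ lie in $F_t$. The path therefore either stays in $Q_t$ or reaches a tensor of $P_t\setminus S$.

We show by downward induction on $j$ that every $c\in\mathcal C$ of level $j$ satisfies
$$|R_S(F_c)|\le h^{\ell-j+1}.$$
If $j=\ell$, then $P_c\subseteq S$, and (5) gives the bound $h$. If $j<\ell$, every $u\in P_c\setminus S$ lies in the footprint of a run of higher level, so $|R_S(u)|\le h^{\ell-j}$. By (5),
$$|R_S(F_c)|\le|Q_c|+|P_c|\,h^{\ell-j}\le h^{\ell-j+1}.$$

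In particular, $|R_S(u)|\le h^{\ell+1}$ for every $u\in U$. For an arbitrary served $t$, we have $t\in F_t$ and $P_t\subseteq U$. One more application of (5) gives $|R_S(t)|\le h^{\ell+2}$. ∎
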